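# "Did the patients change, or only their records?" Generic Identification of Measurement Shift When Every Categorical Variable May Be Misrecorded

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can lose accuracy at a new site because the population changed, the outcome mechanism changed, or the same quantities are recorded differently. We ask when the third cause can be separated from the other two if no variable is trusted and no record has been validated. Each variable has a known finite number of true levels and passes independently through its own unknown injective channel.

We prove two identification theorems, both up to relabeling of levels. The first allows arbitrary covariate shift and any finite-dimensional class of outcome shifts. For almost every target population, it identifies a variable's channel once that variable affects the risk in more contexts than there are risk and channel parameters. The second needs no labels. Suppose the target is Markov to a given directed acyclic graph, every mechanism is free, and all variables have the same number $q\ge3$ of levels. Then, for almost all mechanisms, a variable's channel is identified **if and only if the variable belongs to a minimal d-separator**. This equivalence fails for binary variables.

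For diagonally dominant channels we also give tests that are valid in finite samples. On graphs with $d$ variables and bounded in-degree, each identified channel is estimated at rate $\sqrt{\log d/n}$, divided by a local margin that is positive almost everywhere.

## 1 Introduction

Prediction models often become less accurate when they move between hospitals, and the right repair depends on the reason. SHIFT (Singh et al., 2025) finds subgroups that lose accuracy and attributes the loss to covariate or outcome shifts in named variables. Its readmission study turned up a third cause: one feature had been extracted differently at the two hospitals. The authors suspected this because both of their tests flagged that feature, and they confirmed it by inspecting the extraction.

For instance, suppose recorded disease severity predicts readmission less well at hospital B than at hospital A. If B treats severe cases differently, the model should be updated. If B codes severity less accurately, the records should be fixed. Without some restriction the data cannot decide, since any distribution of records can be read as a correctly recorded new population. Validation samples or repeated measurements could help, but a deployment team often has neither.

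We show that weak restrictions on the shift can replace them, even when all variables are misrecorded at once. The contributions are:

- **Identification from labels.** Under SHIFT's own binned model of outcome shift, and with covariate shift unrestricted, measurement shift is generically identified for every variable that affects the risk in enough contexts (Theorem 3.4).
- **A necessary and sufficient criterion without labels.** For every directed acyclic graph (DAG) on variables with a common number $q\ge3$ of levels, we determine exactly which channels are generically identified (Theorem 3.5).
- **Inference.** For diagonally dominant channels, we give finite-sample tests and generic root-$n$ error bounds (Theorem 4.1).

Both identification proofs use one idea. A rival explanation must mix two levels of some variable. We keep only the equations belonging to that mixture and solve them for part of the *true* distribution. That part is then a function of fewer parameters than its dimension.

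## 2 Related Work

**Explaining performance change.** Existing decompositions attribute decay to changes in the laws of the recorded variables (Cai et al., 2023; H. Zhang et al., 2023; Feng et al., 2024; Singh et al., 2025). They have no separate term for recording. Zhou et al. (2023) study identification when missingness rates change across domains.

**Misclassified regressors.** Hu (2008) and Kuroki & Pearl (2014) identify a misclassified variable using instruments or proxies. Carroll et al. (2010) use two samples and an accurately measured covariate. Chen et al. (2009) need no side information, but rely on an independent additive regression error. Theorem 3.4 has a binary outcome and no accurately measured feature.

**Latent graphical models.** The closest results use uniqueness of three-way decompositions (Kruskal, 1977). They cover latent class models, hidden Markov models and trees (Chang, 1996; Allman et al., 2009; Gassiat et al., 2016; Casanellas et al., 2024). Gu (2025) allows dependence among binary latent variables with two indicators each. With one indicator per variable on a general DAG, the results we know assume linear equations (K. Zhang et al., 2017) or a known noise model (Saeed et al., 2020).

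| Approach | Latent structure | Recording process |
|---|---|---|
| Instruments and proxies | One misclassified variable | Unknown |
| Hidden Markov and tree models | Chain or tree | Unknown, all variables |
| Gu (2025) | Dependent binary variables | Two indicators each |
| K. Zhang et al. (2017) | Linear DAG | Additive noise |
| Saeed et al. (2020) | General DAG | Known noise model |
| **Theorem 3.4** | Unrestricted categorical covariates, finite-dimensional risk | Unknown, one record each |
| **Theorem 3.5** | Any DAG, $q\ge3$ levels | Unknown, one record each |

Counting parameters is a classical route to generic identifiability. The new step is the choice of equations to count, which excludes distant rival explanations as well as nearby ones.

## 3 Identification Framework

Let $X=(X_1,\dots,X_d)$ take values in $\mathcal X=\prod_j[q_j]$, with each $q_j\ge2$, and let $Y\in\{0,1\}$. The source law $p_0$ of $(X,Y)$ is treated as known and positive. The source defines what correct recording means. In the target, $(X,Y)\sim p_1$, but we see only $(W,Y)$.

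**Condition 3.1 (Recording).** Given $(X,Y)$, the records $W_j\sim K_j(\cdot\mid X_j)$ are independent. They may take values in any measurable spaces. Each true channel $K_j$ is *injective*, meaning that its $q_j$ output laws are linearly independent.

An *explanation* is a law $p'$ on $\mathcal X\times\{0,1\}$, together with independent channels $K'_j$, that produces the observed law. Rival explanations may have zero probabilities and non-injective channels.

We call $K_j$ *identified* within a class of explanations if every member has $K'_j=K_j$ up to a permutation of the true levels. The permutation disappears if each level is required to be recorded correctly with probability above $1/2$. "Almost every" refers to Lebesgue measure.

When records use the same levels as $X$, a deployed model $f$ is evaluated at $W$. For a loss $\ell$, put

$$Z_e(x)=E_e[\ell(Y,f(x))\mid X=x]\quad(e=0,1),\qquad Z_W(x)=E_1[\ell(Y,f(W))\mid X=x].$$

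The decay in a subgroup $A\subseteq\mathcal X$ has three parts:

$$
E_1[Z_W\mid A]-E_0[Z_0\mid A]
=\underbrace{E_1[Z_0\mid A]-E_0[Z_0\mid A]}_{\text{covariate}}
+\underbrace{E_1[Z_1-Z_0\mid A]}_{\text{outcome}}
+\underbrace{E_1[Z_W-Z_1\mid A]}_{\text{measurement}}. \tag{1}
$$

Once the channels and their labels are identified, inverting them gives $p_1$ and hence (1) for every subgroup. The same holds on any subset of identified variables that contains the inputs of $f$.

Following SHIFT, let $\mathcal A_\epsilon$ contain the subgroups of prevalence at least $\epsilon$ in both domains, and let $\tau\ge0$ be a tolerance.

> **Hypothesis 3.2 (Aggregate measurement shift).** $H_0^W$: $E_1[Z_W-Z_1\mid A]\le\tau$ for every $A\in\mathcal A_\epsilon$.

> **Hypothesis 3.3 ($X_j$-specific measurement shift).** $H_{0,j}^W$: $K_j$ is the identity.

### 3.1 Outcome route: *Does the variable affect the risk?*

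Call a set $\mathcal R$ of risk functions an *$N$-parameter class* if it is covered by countably many $C^1$ images of open subsets of $\mathbb R^N$. SHIFT's binned outcome shifts form such a class:

$$\mathcal R=\{x\mapsto g(x_s,b(x)) : |s|\le k,\ g\text{ arbitrary}\}. \tag{2}$$

Here $b$ is the source risk rounded to $B$ values, so one can take $N=B(\max_jq_j)^k$. The subset $s$ is unknown.

Let $N_K=\sum_iq_i(q_i-1)$. Count the contexts in which variable $j$ is pivotal by

$$\operatorname{piv}_j(\mu)=\min_{a\ne b}\#\{x_{-j}:\mu(a,x_{-j})\ne\mu(b,x_{-j})\}.$$

**Theorem 3.4.** Assume Condition 3.1, and fix a target risk $\mu_1(x)=p_1(Y=1\mid x)$ in an $N$-parameter class $\mathcal R$. Consider all explanations with risk in $\mathcal R$ and any covariate law.

- **(a)** If $\operatorname{piv}_j(\mu_1)>N+N_K$, then $K_j$ is identified for almost every covariate law $p_1(x)$. The exceptional set does not depend on the channels.
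- **(b)** If $\operatorname{piv}_j(\mu_1)=0$, then $K_j$ is not identified for any strictly positive covariate law.

For example, take 20 binary features, $B=40$ and $k=2$. Part (a) asks that the variable matter in more than 200 of its $2^{19}$ contexts.

**Connection to SHIFT.** Under (a), a square channel $K_j$ that is not a permutation forces the *recorded* risk outside $\mathcal R$. Otherwise, identity channels would give a rival explanation. Thus noise in one variable generically has no exact sparse outcome-shift explanation, even one that names the noisy variable.

### 3.2 Graph route: *Does the variable screen off two others?*

Now leave the outcome law unrestricted, and suppose that the target features are Markov to a DAG $G$:

$$p_1(x)=\prod_v\theta_v(x_v\mid x_{\mathrm{pa}(v)}).$$

Every mechanism $\theta_v$ may differ from its source counterpart. Only the Markov equivalence class of $G$ matters. A source law faithful to $G$ reveals that class, so causal directions need not be supplied.

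Call $j$ a *screen* if it belongs to an inclusion-minimal set that d-separates two other vertices.

**Theorem 3.5.** Assume Condition 3.1 and $q_j=q\ge3$ for all $j$. Let $G$ be any DAG, and consider all explanations whose covariate law is Markov to $G$.

- **(a)** For almost all mechanisms, the channel of every screen is identified from the law of $W$ alone. The exceptional set does not depend on the channels.
- **(b)** If $p_1(x,y)$ is strictly positive, no other variable's channel is identified, even with labels.

The identification is local. Appendix C shows that $j$ is a screen exactly when it has a *witness* $(u,v)$, defined by three properties:

- $v$ is a child of $j$;
- $u$ is neither $v$, a parent of $v$, nor a descendant of $v$;
- $u$ is d-connected to $j$ given $\mathrm{pa}(v)\setminus\{j\}$.

For such a witness, put

$$S=\{i\in\mathrm{pa}(v):u\text{ is d-connected to }i\text{ given }\mathrm{pa}(v)\setminus\{i\}\}. \tag{3}$$

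The table of $(W_u,W_S,W_v)$ then suffices. The only restriction needed on a rival is $X_u\perp X_v\mid X_S$.

## 4 Inference Procedure

In this section, records use the same levels as $X$. Channels are column-stochastic matrices in the set $\mathcal K_\delta$ whose diagonal entries are at least $1/2+\delta$, for a fixed $\delta>0$. We observe $n$ independent target records.

**Step 1. Tabulate.** For the outcome route, form the empirical table of $(W,Y)$. For the graph route, choose a witness for each screen and form the table of $(W_u,W_S,W_v)$. With $M_{\rm tot}$ cells in total, set

$$r_n=\sqrt{\log(2M_{\rm tot}/\alpha)/(2n)}.$$

**Step 2. Retain the candidates that fit.** A candidate has channels in $\mathcal K_\delta$ and is retained if it matches its table within $r_n$ in every cell. In the outcome route, it has a latent law with risk in $\mathcal R$. In the graph route, it consists of channels on $S$ and a law of $(W_u,X_S,W_v)$ with $W_u\perp W_v\mid X_S$.

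Reject a null hypothesis if no retained candidate satisfies it. The outcome route tests both hypotheses. The graph route tests $H^W_{0,j}$ for each screen.

**Theoretical properties.**

**Theorem 4.1.** Suppose the model of the chosen route holds and the true channels lie in $\mathcal K_\delta$. The following hold on an event of probability at least $1-\alpha$.

- **(a)** No true null is rejected. This requires no genericity.
- **(b)** In the outcome route, suppose $\mathcal R$ lies in finitely many linear spaces of dimension at most $N$, as (2) does. Suppose also that $\operatorname{piv}_j(\mu_1)>N+N_K$ for all $j$. For almost every covariate law, every retained candidate is within $Cr_n$ of the truth. The constant $C$ depends on the model and the truth, but not on $n$.
- **(c)** In the graph route, suppose the common number of levels is $q\ge3$ and all in-degrees are at most $m$. Every candidate retained for a screen $j$ satisfies
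$$\|K'_j-K_j\|\le\frac{C(q,m,\delta)}{\kappa_j}\sqrt{\frac{\log(2d/\alpha)}{n}}.$$
The margin $\kappa_j$ depends only on $\delta$ and the law of $(X_u,X_S,X_v)$. It is positive for almost all mechanisms.

Part (b) bounds the error in the measurement term of (1) by $O(r_n/\epsilon)$, uniformly over $\mathcal A_\epsilon$.

In (c), each screen needs one optimization problem with a number of unknowns independent of $d$. Lemma D.2 also shows that small margins are polynomially rare, with constants independent of $d$, if the dependence of $X_u$ on each member of $S$ is bounded away from degeneracy.

## 5 Examples

**Beyond three-way decompositions.** Take the complete DAG on $1,2,3,4$, in that order, and delete $1\to4$. The only constraint is $X_1\perp X_4\mid(X_2,X_3)$, so the screens are 2 and 3.

Treating $(X_2,X_3)$ as one latent variable gives $q^2$ components. Kruskal's condition would require $q+q^2+q\ge2q^2+2$, which never holds. Theorem 3.5 nevertheless identifies both channels for $q\ge3$.

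**Two levels are not enough.** Use the same graph with binary variables, a positive law and strictly positive $2\times2$ channels. Let $P_{ab}$ be the rank-one table of $(X_1,X_4)$ at $(X_2,X_3)=(a,b)$. Since $\det P_{ab}=0$,

$$\det\sum_{a,b}h_ak_bP_{ab}=h_0h_1\,\phi(k)+k_0k_1\,\psi(h),$$

where $\phi$ is a quadratic form and $\psi(h)=c_0h_0^2+c_1h_1^2$.

For small $t$, each of the equations

$$h_0h_1=t\psi(h),\qquad k_0k_1=-t\phi(k)$$

has two real solution lines near the coordinate axes. The determinant vanishes on all four pairs of lines. Use these lines as the rows of matrices $T_2,T_3$, scaled to have unit column sums.

Then $(T_2\otimes T_3)p_1$ is positive and Markov, and the matrices $K_iT_i^{-1}$ are channels. They produce the observed law. Generically $c_0\ne0$, so $T_2$ is not a permutation for small $t\ne0$. Thus the screen 2 is not identified.

**Exceptional populations exist.** Suppose $X_j$ has three levels and $\mu_1(1,z)<\mu_1(2,z)<\mu_1(3,z)$ for every context $z$. Choose a population with

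$$p_1(1,z)\{\mu_1(2,z)-\mu_1(1,z)\}=p_1(3,z)\{\mu_1(3,z)-\mu_1(2,z)\}.$$

Recording levels 1 and 3 as level 2 with a common small probability leaves the risk function unchanged, as with Berkson error. The result is indistinguishable from a pure covariate shift. So "almost every" cannot be removed from Theorem 3.4.

## 6 Conclusion

Measurement shift in categorical variables can be generically identified without trusting any variable. With labels and a finite-dimensional risk class, it is enough that the variable affect the risk in sufficiently many contexts. With a stable DAG and a common number $q\ge3$ of levels, membership in a minimal separator is necessary and sufficient.

The results do not cover continuous true values, dependent recording errors, or an unknown change in the graph. We do not classify the binary DAGs. The margins are not explicit, and the outcome route may need a sample size exponential in $d$. No experiments are reported.

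## Impact Statement

Separating recording errors from real change can help teams choose between repairing data and updating a model. Errors that depend on the outcome violate Condition 3.1, so an inferred recording problem should be checked before records are altered.

## References

- Allman, Matias & Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*
- Bochnak, Coste & Roy (1998). *Real Algebraic Geometry.* Springer.
- Cai, Namkoong & Yadlowsky (2023). Diagnosing model performance under distribution shift. arXiv:2303.02011.
- Carroll, Chen & Hu (2010). Identification and estimation of nonlinear models using two samples with nonclassical measurement errors. *J. Nonparametr. Stat.*
- Casanellas, Garrote-López & Zwiernik (2024). Identifiability in robust estimation of tree structured models. *Bernoulli.*
- Chang (1996). Full reconstruction of Markov models on evolutionary trees. *Math. Biosci.*
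- Chen, Hu & Lewbel (2009). Nonparametric identification and estimation of nonclassical errors-in-variables models without additional information. *Statist. Sinica.*
- Feng, Singh, Xia, Subbaswamy & Gossmann (2024). A hierarchical decomposition for explaining ML performance discrepancies. arXiv:2402.14254.
- Gassiat, Cleynen & Robin (2016). Inference in finite state space non parametric hidden Markov models and applications. *Stat. Comput.*
- Geiger & Pearl (1990). On the logic of causal models. *Uncertainty in Artificial Intelligence 4.*
- Gu (2025). Blessing of dependence: identifiability and geometry of discrete models with multiple binary latent variables. *Bernoulli.*
- Hu (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables. *J. Econometrics.*
- Kruskal (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*
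- Kuroki & Pearl (2014). Measurement bias and effect restoration in causal inference. *Biometrika.*
- Lauritzen (1996). *Graphical Models.* Oxford.
- Meek (1995). Strong completeness and faithfulness in Bayesian networks. *UAI.*
- Saeed, Belyaeva, Wang & Uhler (2020). Anchored causal inference in the presence of measurement error. *UAI.*
- Singh, Xia, Gossmann, Chuang, Hong & Feng (2025). "Who experiences large model decay and why?" A hierarchical framework for diagnosing heterogeneous performance drift. *ICML.*
- Wongkew (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*
- Zhang, H., Singh, Ghassemi & Joshi (2023). "Why did the model fail?" Attributing model performance changes to distribution shifts. *ICML.*
- Zhang, K., et al. (2017). Causal discovery in the presence of measurement error: identifiability conditions. arXiv:1706.03768.
- Zhou, Balakrishnan & Lipton (2023). Domain adaptation under missingness shift. *AISTATS.*

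# Appendix

**Outline.** Appendix A reduces a rival explanation to one matrix per variable. Appendices B and C prove the identification theorems. Appendix D proves the error bounds.

A matrix with subscript $j$ acts on the $j$th index of an array. If it has unit column sums, it disappears when that index is summed out. We write $x^{i\to a}$ for $x$ with coordinate $i$ replaced by $a$.

We repeatedly use the fact that a $C^1$ image of an open subset of $\mathbb R^a$ is null in $\mathbb R^b$ when $a<b$.

## A Reduction to matrices

**Lemma A.1.** For any explanation $(p',K')$, there are real square matrices $R_j$ with unit column sums such that $p_1=(\bigotimes_jR_j)p'$.

If the $q_j$ slices of $p_1$ indexed by $x_j$ are linearly independent, then $R_j$ is invertible and $K_j=K'_jT_j$, where $T_j=R_j^{-1}$. Both statements also hold with $Y$ omitted.

*Proof.* Injectivity gives bounded functions $e_a$ with $\int e_a\,dK_j(\cdot\mid b)=\mathbb 1\{a=b\}$. Adding $1-\sum_ae_a$ to $e_1$ preserves these identities and makes $\sum_ae_a=1$.

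Let $E_j$ send a measure to the vector of its integrals of the $e_a$. Then $E_jK_j=I$, and $R_j=E_jK'_j$ has unit column sums. Applying all the $E_j$ to the observed law proves the first claim.

Independence of the slices forces $R_j$ to have full rank. Applying every $E_i$ except $E_j$ now gives

$$K_jp_1=K'_j\Big(\bigotimes_{i\ne j}R_i\Big)p'=K'_jT_jp_1.$$

Independence of the slices then yields $K_j=K'_jT_j$. ∎

An invertible matrix with one nonzero entry per row and unit column sums is a permutation matrix. It therefore suffices to exclude rows of $T_j$ with two or more nonzero entries.

## B Outcome route

Part (b) of the next lemma is the infinitesimal version of part (a). It is used only for the error bounds. Products of functions are pointwise.

**Lemma B.1.** Fix $\mu$ and an $N$-parameter class $\mathcal R$ of real functions, with $\operatorname{piv}_j(\mu)>N+N_K$. Almost every probability vector $p$ has the following properties.

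**(a)** Suppose $T=\bigotimes_iT_i$ has invertible factors with unit column sums, and

$$T(\mu p)=\mu'\,(Tp) \tag{4}$$

for some $\mu'\in\mathcal R$. Then $T_j$ is a permutation matrix.

**(b)** Suppose matrices $L_i$ with zero column sums, and some $\nu\in\mathcal R$, satisfy

$$\sum_i\sum_{a\ne x_i}L_i(x_i,a)\,p(x^{i\to a})\{\mu(x^{i\to a})-\mu(x)\}=p(x)\nu(x) \tag{5}$$

for all $x$. Then $L_j=0$.

*Proof.* The equations are homogeneous in $p$, so it is enough to show that the exceptional sets are null in $\mathbb R^{\mathcal X}$.

(a) Suppose row $c$ of $T_j$ is a vector $h$ with $h_ah_b\ne0$ for some $a\ne b$. There are finitely many choices of $(a,b,c)$; fix one. Let $\mathcal Z$ be the set of contexts $z$ with $\mu(a,z)\ne\mu(b,z)$. Define

$$U(z)=\sum_eh_e\,p(e,z),\qquad V(z)=\sum_eh_e\,\mu(e,z)p(e,z).$$

With $H=\bigotimes_{i\ne j}T_i$, the equations (4) whose $j$th index is $c$ say that

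$$V=H^{-1}\operatorname{diag}(\mu'(c,\cdot))\,HU. \tag{6}$$

Take the following as parameters:

- the matrices $T_i$ and a chart coordinate for $\mu'$;
- the entries of $p$ outside $\{a,b\}\times\mathcal Z$;
- the numbers $U(z)$ for $z\in\mathcal Z$.

They determine all of $U$, and then $V$ by (6). For $z\in\mathcal Z$, the definitions of $U(z)$ and $V(z)$ are two linear equations for $p(a,z)$ and $p(b,z)$. Their determinant is

$$h_ah_b\{\mu(b,z)-\mu(a,z)\}\ne0.$$

Hence $p$ is a $C^1$ function of $N_K+N+|\mathcal X|-|\mathcal Z|<|\mathcal X|$ parameters. Taking the countable union over charts proves (a).

(b) If $L_j\ne0$, its zero column sums imply that $L_j(b,a)\ne0$ for some $a\ne b$. Define $\mathcal Z$ as above.

For $z\in\mathcal Z$, equation (5) at $x=(b,z)$ has a nonzero coefficient on $p(a,z)$. Every other entry of $p$ in that equation has $j$th coordinate different from $a$. Thus these $|\mathcal Z|$ entries are $C^1$ functions of the other entries, the $L_i$, and the chart coordinate of $\nu$. The same count applies. ∎

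**Proof of Theorem 3.4.** (a) For each $i$,

$$|\mathcal X|\ge q_j\operatorname{piv}_j(\mu_1)>2N_K\ge q_i^2.$$

So almost every covariate law has linearly independent slices in every coordinate. By Lemma A.1, any explanation has $p'(x,y)=(Tp_1)(x,y)$. Comparing its $Y=1$ slice with its covariate marginal gives (4). Lemma B.1(a) completes the proof, and its exceptional set does not involve the channels.

(b) Choose levels $a\ne b$ with $\mu_1(a,\cdot)=\mu_1(b,\cdot)$. Let $J$ be the channel that swaps them with a small positive probability. Acting on coordinate $j$, it commutes with multiplication by $\mu_1$.

The covariate law $J^{-1}p_1$ is positive. Combined with the risk $\mu_1$ and the channel $K_jJ$, it produces the observed law. By injectivity, $K_jJ$ is not a relabeling of $K_j$. ∎

## C Graph route

### C.1 One conditional independence

In this subsection $x\in\prod_{i\in S}[q_i]$, and $u,v$ denote values of two further variables. The second has $q_v$ levels. Write their joint law as $P(x,u)g(v\mid x)$.

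**Condition C.1.** For every $j\in S$:

- *(rank)* For each context $z=x_{S\setminus j}$, the vectors $P(a,z,\cdot)$, $a\in[q_j]$, are linearly independent.
- *(size)* With $M_j=\prod_{i\in S\setminus j}q_i$, we have $(q_v-1)M_j\ge2+\sum_{i\in S\setminus j}q_i$.

**Lemma C.2.** Fix $P$ satisfying Condition C.1. Almost every conditional law $g$ has the following properties.

**(a)** Suppose $T=\bigotimes_{i\in S}T_i$ is invertible and

$$T(Pg)(x,u,v)=(TP)(x,u)\,\gamma(v\mid x) \tag{7}$$

for a real array $\gamma$ with $\sum_v\gamma(v\mid x)=1$. Then every row of every $T_i$ has exactly one nonzero entry.

**(b)** Suppose matrices $L_i$ with zero column sums, and some array $\nu$, satisfy

$$\sum_i\sum_{a\ne x_i}L_i(x_i,a)P(x^{i\to a},u)\{g(v\mid x^{i\to a})-g(v\mid x)\}=P(x,u)\nu(v\mid x) \tag{8}$$

for all $x,u,v$. Then every $L_i$ is zero.

*Proof.* (a) Fix the zero patterns of the $T_i$. Let $r$ be the largest number of nonzero entries in any row, and suppose $r\ge2$. Let this maximum be attained by row $c$ of $T_j$. Call that row $h$ and its support $J$.

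Equation (7) is unchanged by rescaling rows of the factors, so normalize the first nonzero entry of every row to one. Put $H=\bigotimes_{i\ne j}T_i$. Keep the equations with $x_j=c$ and apply $H^{-1}$:

$$
\sum_{a\in J}h_aP(a,z,u)\,g(v\mid a,z)
=\sum_{z'}H^{-1}(z,z')\,\gamma(v\mid c,z')\sum_{a,z''}h_aH(z',z'')P(a,z'',u). \tag{9}
$$

The right side does not involve $g$. By the rank condition, (9) determines $g(\cdot\mid a,z)$ for all $a\in J$ and all $z$. It does so as a rational function of $h$, the other $T_i$, and $\gamma(\cdot\mid c,\cdot)$. The number of these parameters is at most

$$(r-1)\Big(1+\sum_{i\ne j}q_i\Big)+(q_v-1)M_j\ <\ r(q_v-1)M_j, \tag{10}$$

where the inequality follows from the size condition. The right side of (10) is the dimension of the part of $g$ just determined. So $g$ lies in a null set. There are finitely many zero patterns, which proves (a).

(b) Suppose some $L_i$ is nonzero, and fix the zero patterns. Let $r-1\ge1$ be the largest number of nonzero off-diagonal entries in a row, attained in row $b$ of $L_j$.

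Consider (8) at $x=(b,z)$. The terms with $i\ne j$ involve only $g(\cdot\mid b,\cdot)$. For each $a\ne b$ with $L_j(b,a)\ne0$, apply a linear functional in $u$ that equals one on $P(a,z,\cdot)$ and zero on every $P(a',z,\cdot)$ with $a'\ne a$.

This removes $\nu$. It expresses $g(\cdot\mid a,z)$ rationally through $g(\cdot\mid b,\cdot)$, the off-diagonal entries in row $b$ of $L_j$, and the off-diagonal entries of the other $L_i$. The count is again (10). ∎

For a common number $q\ge3$ of levels, the size condition reads

$$(q-1)q^{|S|-1}\ge2+(|S|-1)q.$$

It holds at $|S|=1$. Increasing $|S|$ by one adds at least $(q-1)^2\ge q$ to the left side, so it always holds. It also holds for binary variables when $|S|\ge4$.

### C.2 Graphical lemmas

We use the equivalence of factorization, the local Markov property and the global Markov property for DAGs (Lauritzen, 1996, Theorem 3.27). The next lemma adapts the completeness constructions of Geiger & Pearl (1990) and Meek (1995).

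**Lemma C.3.** If $i$ and $u$ are d-connected given $Z$, then for almost all mechanisms the $q\times q$ matrix $p(x_i,x_u,x_Z=z)$ is invertible for every $z$.

*Proof.* Fix $z$. The determinant is polynomial in the mechanisms, so one example with nonzero determinant suffices. The example may have zero probabilities.

Choose an active path from $i$ to $u$. For each collider, choose a directed *tail* from it to $Z$, possibly of length zero, that meets $Z$ only at its end. Minimize the total length of the path and the tails.

No tail meets the path again. Otherwise, reroute the path along that tail to the first meeting point. If that point becomes a collider, give it the rest of the tail. This produces a shorter active configuration.

No two tails meet either. Otherwise, replace the segment between their colliders by the two directed routes to the first vertex of one tail that lies on the other. That vertex becomes a collider and inherits the rest of one tail. Again the configuration is shorter.

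Now choose mechanisms as follows.

- A path vertex with no parent on the path is uniform. One with a single parent on the path copies that parent.
- A collider whose tail ends at $t\in Z$ equals $z_t$ if its two path parents agree. Otherwise it takes a different fixed value.
- The other tail vertices copy their predecessors.
- All remaining vertices are constant, agreeing with $z$ on $Z$.

The event $X_Z=z$ says exactly that all the uniform variables agree. The required matrix is therefore a positive multiple of the identity. ∎

In particular, a conditional independence between two vertices that holds for every positive Markov law is a d-separation.

**Lemma C.4.** Let $p$ be positive and Markov to $G$, and suppose $j$ has no witness. If $T_j$ has unit column sums and $T_jp\ge0$, then $T_jp$ is Markov to $G$.

*Proof.* A conditional independence that does not condition on $j$ is preserved by $T_j$. Indeed, $T_j$ either acts on one factor of the corresponding factorization or is summed out. This gives the local Markov property at every vertex that is not a child of $j$.

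Let $v$ be a child of $j$, and let $U$ be the set of its non-descendants other than $v$ and its parents. Since $j$ has no witness, $\mathrm{pa}(v)\setminus j$ d-separates $j$ from $U$. Together with $X_v\perp X_U\mid X_{\mathrm{pa}(v)}$, this gives

$$(X_j,X_v)\perp X_U\mid X_{\mathrm{pa}(v)\setminus j}.$$

This statement is preserved by $T_j$, and it implies the local Markov property at $v$. ∎

**Lemma C.5.** A vertex $j$ is a screen if and only if it has a witness. For a witness $(u,v)$, the set $S$ in (3) is a minimal separator of $u$ and $v$ that contains $j$. For almost all mechanisms, $P=p(x_S,x_u)$ satisfies Condition C.1 and $g=p(x_v\mid x_S)$ has both properties in Lemma C.2.

*Proof.* Suppose a witness exists, and take a positive Markov law. Clearly $j\in S$. By (3), $p(x_u\mid x_{\mathrm{pa}(v)})$ does not depend on any coordinate outside $S$. Hence

$$p(x_S,x_u,x_v)=P(x_S,x_u)g(x_v\mid x_S),\qquad
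g(\cdot\mid x_S)=\sum_zp(z\mid x_S)\,\theta_v(\cdot\mid x_S,z), \tag{11}$$

where $z$ ranges over values of $\mathrm{pa}(v)\setminus S$. So $S$ d-separates $u$ and $v$.

Apply Lemma C.3 to each $i\in S$, conditioning on $\mathrm{pa}(v)\setminus i$. Up to positive row scalings, the resulting matrices are those in the rank condition. Thus Condition C.1 holds almost everywhere.

Neither $P$ nor $p(z\mid x_S)$ depends on $\theta_v$. With the other mechanisms fixed, $\theta_v\mapsto g$ is a surjective affine map, so preimages of null sets are null. The exceptional sets are semialgebraic and hence measurable. Lemma C.2 and Fubini's theorem give the claim about $g$.

Suppose a proper subset $Z\subset S$ separated $u$ and $v$. Varying $g$ in (11) would give $X_u\perp X_{S\setminus Z}\mid X_Z$, contradicting the rank condition. Therefore $S$ is minimal and $j$ is a screen.

Conversely, suppose $j$ has no witness and belongs to a separator $Z$ of two vertices. Replace $X_j$ by independent uniform noise. By Lemma C.4, the resulting law is still Markov. It follows that the two vertices are independent given $X_{Z\setminus j}$ under every positive Markov law. Hence $Z\setminus j$ also separates them, and $Z$ is not minimal. ∎

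### C.3 Proof of Theorem 3.5

(a) Choose a witness for a screen $j$, and mechanisms outside the null set of Lemma C.5. The rank condition gives independent slices of $p_1$ at every $i\in S$. Lemma A.1 therefore supplies invertible matrices $T_i$ for these coordinates.

A rival law is Markov, so its marginal on $(X_S,X_u,X_v)$ has the form $P'g'$. With $T=\bigotimes_{i\in S}T_i$, Lemma A.1 gives

$$T(Pg)=(R_uP')(R_vg').$$

The array $\gamma=R_vg'$ sums to one over $x_v$. Summing the display over $x_v$ gives $TP=R_uP'$. Hence (7) holds.

By Lemma C.2, every $T_i$ is a permutation matrix, so $K_j$ is identified. The null set does not involve the channels. Take its union over the finitely many screens.

(b) Let $j$ be a non-screen, and let $J\ne I$ be a $q\times q$ channel close to the identity, acting on coordinate $j$. Then $p'=J^{-1}p_1$ is a positive law of $(X,Y)$. Its covariate marginal is Markov by Lemmas C.4 and C.5.

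With $K'_j=K_jJ$ and the other channels unchanged, it produces the observed law. By injectivity, $K'_j$ is not a relabeling of $K_j$. ∎

## D Inference

For matrices, $\|\cdot\|$ is the $\ell_1$ operator norm. Every $K\in\mathcal K_\delta$ satisfies $\|Kz\|_1\ge2\delta\|z\|_1$. Consequently,

$$\mathcal T_\delta=\{(K')^{-1}K:K,K'\in\mathcal K_\delta\}$$

is a compact set of invertible matrices with unit column sums. Its only permutation matrix is $I$.

### D.1 The local margin

For $T=\bigotimes_{i\in S}T_i$ with factors in $\mathcal T_\delta$, put $a(T)=\max_i\|T_i-I\|$. Define

$$\kappa(P,g)=\inf_{a(T)>0}\ \min_\gamma\ \frac{\|T(Pg)-(TP)\gamma\|_\infty}{a(T)}. \tag{12}$$

Here each $\gamma(\cdot\mid x)$ sums to one and has $\ell_1$ norm at most $1/(2\delta)$. The margin $\kappa_j$ in Theorem 4.1 is (12) at the true law for the chosen witness.

**Lemma D.1.** Suppose $P$ satisfies Condition C.1, $P_t\to P$, and $\kappa(P_t,g)\to0$ along a sequence. Then $g$ violates one of the two properties in Lemma C.2.

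*Proof.* Choose $T^{(t)},\gamma_t$ whose ratios in (12) tend to zero, and pass to a convergent subsequence. Write $a_t=a(T^{(t)})$. If $a_t$ has a positive limit, the limiting matrices solve (7) and are not all permutations. This violates property (a).

Otherwise, pass to a further subsequence with $(T_i^{(t)}-I)/a_t\to L_i$. The $L_i$ have zero column sums and are not all zero. The residual in (12) equals

$$\sum_{z\ne x}T^{(t)}(x,z)P_t(z,u)\{g(v\mid z)-g(v\mid x)\}-(T^{(t)}P_t)(x,u)\{\gamma_t(v\mid x)-g(v\mid x)\}. \tag{13}$$

Divide by $a_t$. Terms in which $z$ differs from $x$ in two or more coordinates vanish in the limit. The first sum therefore tends to the left side of (8).

Since $P(x,\cdot)\ne0$, the quotient $(\gamma_t-g)/a_t$ also converges. Its limit $\nu$ satisfies (8), violating property (b). ∎

**Lemma D.2.** Let all variables have $q\ge3$ levels, and let $|S|\le m$. Suppose every matrix in the rank condition has smallest singular value at least $\lambda>0$. There are $C,c>0$, depending only on $(q,m,\delta,\lambda)$, such that

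$$\operatorname{Leb}\{g:\kappa(P,g)<t\}\le Ct^c\qquad(0<t\le1).$$

*Proof.* The admissible $P$ form a compact semialgebraic set. Let $\rho(t)$ be the supremum, over these $P$, of the radii of balls contained in $\{g:\kappa(P,g)<t\}$.

Then $\rho(t)\to0$ as $t\to0$. Otherwise, compactness would give $P_t\to P$ and a fixed ball of laws $g$ with $\kappa(P_t,g)\to0$. This contradicts Lemmas D.1 and C.2.

By quantifier elimination, $\rho$ is semialgebraic. A semialgebraic function tending to zero at zero is bounded there by a multiple of a positive power (Bochnak et al., 1998, Chapter 2). Thus $\rho(t)\le Ct^c$.

Each sublevel set lies within $\rho(t)$ of its boundary. That boundary lies in the zero set of a nonzero polynomial of uniformly bounded degree. In a fixed bounded region, the $\rho$-neighborhood of such a zero set has volume $O(\rho)$, with a constant depending only on the degree and dimension (Wongkew, 1993). ∎

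### D.2 Proof of Theorem 4.1

(a) By Hoeffding's inequality and a union bound, all empirical cell probabilities are within $r_n$ of their expectations with probability at least $1-\alpha$. On this event the truth is retained, so no true null is rejected. Every retained table $Q'$ also satisfies $\|Q'-Q\|_\infty\le2r_n$, where $Q$ is the true table.

(b) Write $p$ for the true covariate law. Take $p$ positive and outside the null sets of Lemma B.1 for all $j$, using the given union of linear spaces as the class. Set $T_i=(K'_i)^{-1}K_i$. We claim that every candidate satisfies

$$a(T)\le C\|Q'-Q\|_\infty. \tag{14}$$

If not, some sequence of candidates has $\|Q'_t-Q\|_\infty=o(a_t)$ with $a_t>0$. Applying their inverse channels gives

$$T^{(t)}(\mu_1p)-\mu'_t\,(T^{(t)}p)=o(a_t).$$

Pass to a convergent subsequence with all $\mu'_t$ in one of the linear spaces. A positive limit for $a_t$ contradicts Lemma B.1(a).

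If $a_t\to0$, then $\mu'_t\to\mu_1$, so $\mu_1$ lies in the same space. Use (13) with $(p,\mu_1,\mu'_t)$ in place of $(P_t,g,\gamma_t)$. Along a subsequence, $(\mu'_t-\mu_1)/a_t$ converges to some $\nu$ in that space, and (5) holds with the $L_i$ not all zero. This contradicts Lemma B.1(b) and proves (14).

Finally, $K'_i-K_i=K'_i(I-T_i)$ and $p'-p_1=(T-I)p_1+O(r_n)$. Together with (14), these give (b).

(c) Lemmas C.5 and D.1, applied with the constant sequence $P_t=P$, show that $\kappa_j>0$ almost everywhere.

Write a retained latent law as $P'g'$, and set $T_i=(K'_i)^{-1}K_i$. Apply $\bigotimes_{i\in S}(K'_i)^{-1}\otimes K_u^{-1}\otimes K_v^{-1}$ to $Q-Q'$. This gives

$$\|T(Pg)-(K_u^{-1}P')\gamma\|_\infty\le Cr_n,\qquad\gamma=K_v^{-1}g',$$

where $C$ depends only on $(q,m,\delta)$. The array $\gamma$ is admissible in (12).

Summing over $x_v$ gives $\|TP-K_u^{-1}P'\|_\infty\le qCr_n$. It follows that $\kappa_j\,a(T)\le C'r_n$. Since $\|K'_j-K_j\|\le a(T)$ and $M_{\rm tot}\le dq^{m+2}$, the stated bound follows. ∎
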